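# On the Uniform Convergence of Maximum Variance Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Let data lie on a manifold isometric to a convex subset of $\mathbb R^d$, and let graph distances approximate geodesic distances with relative error $\epsilon$. Paprotny and Garcke proved that Maximum Variance Unfolding (MVU) then has small average error. We bound its largest error. Under a weak sampling condition, every distance and every embedded point is correct up to $O(\sqrt{\epsilon\log(1/\epsilon)})$, in every dimension. The exponent $1/2$ is optimal for $d\ge2$, and for $d\geq 3$ so is the logarithm. For arbitrary nondegenerate samples of size $N$, the error is at most $\sqrt\epsilon\,N^{o(1)}$.

## 1 Introduction

High-dimensional data often depend on only a few parameters, and nonlinear dimensionality reduction tries to recover these from a finite sample. In the isometric version of the task, the sample lies on a manifold isometric to a domain in $\mathbb R^d$, and one looks for the positions of the sample points in that domain.

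Maximum Variance Unfolding [WS06] approaches this task by semidefinite programming. It joins nearby points in a graph and returns a configuration of largest variance among those that stretch no edge. Paprotny and Garcke [PG12, Theorem 3] analyzed the case of a convex domain. If the matrices $D^G$ and $D^{\mathcal M}$ of squared graph and geodesic distances agree up to a factor $1\pm\epsilon$, then any matrix $D$ returned by MVU satisfies

$$\|D-D^{\mathcal M}\|_1\le 3\epsilon\|D^{\mathcal M}\|_1. \tag{1.1}$$

This is a statement about averages, and its authors doubted that pointwise convergence could be expected.

For evenly spread samples, Lipschitz continuity turns an average bound into a uniform one, but with an exponent that tends to zero as $d$ grows. Folding in a corner of size $t$ of a cube stretches no edge and loses only $O(t^{d+1})$ of the variance. Hence knowing that the variance is optimal up to $O(\epsilon)$ cannot give a uniform error below the order $\epsilon^{1/(d+1)}$.

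In this paper, we show that exact optimizers do much better. We first use the dual program to prove an inequality for the set of points whose error exceeds a given level. From it we derive a uniform error of order $\sqrt{\epsilon\log(1/\epsilon)}$ under a polynomial lower bound on the mass of balls, and of order $\sqrt\epsilon\,N^{o(1)}$ without that bound (Theorem 2). Both results cover the distances as well as the final $d$-dimensional embedding. Finally, we show that the first rate is attained in every dimension $d\ge3$ (Theorem 3), and that its exponent cannot be improved even for arbitrarily large uniform samples from a square (Theorem 4).

### 1.1 Related Work

Arias-Castro and Pelletier [AP13] prove that solutions of MVU approach those of a continuum problem uniformly, and that the latter are isometries in the convex case. Their rates concern the optimal value, and the uniform convergence comes without a rate. Arias-Castro, Javanmard and Pelletier [AJP20, Section 5.2] state a bound for the root mean square error of the embedding, which is again an average. We know of no earlier uniform rate whose exponent is independent of $d$, and of no matching lower bound.

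Several of our tools are borrowed. The use of Kirszbraun's theorem for MVU comes from [AP13], and the dual program from [SBXD06]. Lemma 2 is related to the Procrustes and trilateration bounds of [AJP20], which depend on the same notion of width. Lemma 3 adapts the usual proof that monotone maps are locally bounded (see [AA99]). Iterating an inequality between level sets is the method of De Giorgi [DG57]. The proof of Theorem 3 is a quantitative form of Connelly's energy argument for spider webs [Con82].

## 2 Maximum Variance Unfolding and Contractions

### 2.1 Preliminaries

We write $\underline N=\{1,\dots,N\}$, $\operatorname{av}_i$ for the mean over $i\in\underline N$, and $B$ for the closed unit ball of $\mathbb R^d$. For a matrix, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute entries. Inequalities between matrices are entrywise.

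A configuration $X=\{x_i\}_{i\in\underline N}$ has the distance matrix $D(X)=(|x_i-x_j|^2)_{i,j}$. The set of all such matrices, in any dimension, is $\mathbb{EDM}^N$. In a weighted graph $G=(\underline N,E,d^w)$, the edge $\{i,j\}$ has length $\sqrt{d^w_{ij}}>0$, and $D^G$ is the matrix of squared shortest path lengths.

**Definition 1** *A configuration in $\mathbb R^d$ has* width at least $\omega>0$ *if all eigenvalues of its covariance matrix are at least $\omega^2$. It is* $(a,b)$-standard*, where $a,b>0$, if*

$$\#\{j:|x_j-x_i|\le r\}\ge aNr^b\qquad\text{for all } i\in\underline N,\ 0<r\le1.$$

The second notion is an empirical version of a common assumption in geometric inference [CGLM15].

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $\omega$. Numbered constants keep their values.

### 2.2 Maximum Variance Unfolding

For a connected graph $G$, we consider the same program as [PG12]:

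$$\max_{D\in\mathbb{EDM}^N}\ \sum_{i,j}d_{ij}\qquad\text{s.t. } d_{ij}\le d^w_{ij},\ \{i,j\}\in E. \tag{2.1}$$

By the triangle inequality, every feasible $D$ satisfies $D\le D^G$. We need the following optimality conditions (cf. [SBXD06]).

**Lemma 1** *Let the mean centered configuration $\{f_i\}\subseteq\mathbb R^N$ realize a solution of (2.1). There are weights $w_{ij}=w_{ji}\ge0$, positive only on edges with $|f_i-f_j|^2=d^w_{ij}$, such that every configuration $\{g_i\}$ satisfies*

$$\sum_i|g_i|^2-\frac1N\Big|\sum_ig_i\Big|^2\le W(g):=\sum_{\{i,j\}\in E}w_{ij}|g_i-g_j|^2, \tag{2.2}$$

*with equality for $g=f$. Moreover,*

$$\sum_jw_{ij}(f_i-f_j)=f_i,\qquad i\in\underline N. \tag{2.3}$$

*Proof.* In terms of the Gram matrix $\Gamma$, the program maximizes $\operatorname{tr}\Gamma$ over the cone of mean centered Gram matrices, subject to affine inequalities that hold strictly at $\Gamma=0$. By Slater's condition, there are multipliers $w_{ij}\geq0$ satisfying complementary slackness such that the optimizer maximizes

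$$\operatorname{tr}\Gamma-\sum_{\{i,j\}\in E} w_{ij}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})$$

over the whole cone. The maximum of a linear function over a cone, if attained, is zero. This gives (2.2) with equality at $f$. Differentiating at $f$ gives (2.3). □

### 2.3 Contractions of a Configuration

Let $\{x_i\}\subseteq B$ be mean centered with width at least $\omega$, and put $\Sigma=\operatorname{av}_ix_ix_i^T$. Let $\{f_i\}\subseteq\mathbb R^N$ be mean centered with $|f_i-f_j|\le|x_i-x_j|$ for all $i,j$. By Kirszbraun's theorem [Kir34], there is a 1-Lipschitz map $F:\mathbb R^d\to\mathbb R^N$ with $F(x_i)=f_i$. Define

$$\delta(x)=|x|^2-|F(x)|^2,\qquad\bar\delta=\operatorname{av}_i\delta(x_i),\qquad u(x)=\delta(x)+2\bar\delta.$$

For functions on $\mathbb R^d$, a subscript $i$ denotes the value at $x_i$. The next lemma shows that $u$ controls the error pointwise.

**Lemma 2** *We have $u\ge\bar\delta\ge0$ and $\operatorname{av}_iu_i=3\bar\delta$. There are a constant $C_0\geq1$ and a linear isometry $Q:\mathbb R^d\to\mathbb R^N$ such that $v(x):=x-Q^TF(x)$ satisfies, for all $x,y\in B$,*

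$$|v(x)|\le C_0u(x),\qquad\delta(x)\le2\langle x,v(x)\rangle,\qquad\langle v(x)-v(y),x-y\rangle\ge0. \tag{2.4}$$

*Furthermore,*

$$\|\operatorname{av}_if_if_i^T-Q\Sigma Q^T\|\le C\bar\delta. \tag{2.5}$$

We refer to the last inequality in (2.4) as monotonicity.

*Proof.* The function $\Delta(x,y):=|x-y|^2-|F(x)-F(y)|^2$ is nonnegative, and

$$\Delta(x,x_j)=\delta(x)+\delta_j-2\langle x,x_j\rangle+2\langle F(x),f_j\rangle. \tag{2.6}$$

Averaging gives

$$\operatorname{av}_j\Delta(x,x_j)=\delta(x)+\bar\delta,\qquad\operatorname{av}_{i,j}\Delta(x_i,x_j)=2\bar\delta. \tag{2.7}$$

The first assertions follow. So do the bounds $|\delta|\le u$ and, on $B$, $|F|^2\le1+\bar\delta\le2$.

Put $P=\Sigma^{-1}\operatorname{av}_jx_jf_j^T$. Multiplying (2.6) by $x_j$ and averaging, we obtain

$$2|\Sigma(x-PF(x))|\le\operatorname{av}_j\big(|\delta_j|+\Delta(x,x_j)\big)\le u(x)+2\bar\delta\le3u(x).$$

Thus $|x-PF(x)|\le Cu(x)$. Since $\operatorname{av}_i(x_i-Pf_i)x_i^T=(I-PP^T)\Sigma$, it follows that $\|I-PP^T\|\le C\bar\delta$.

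Positive width forces $N>d$, so there is a polar decomposition $P=(PP^T)^{1/2}Q^T$ with $Q^TQ=I$. Then $\|P-Q^T\|\le\|I-PP^T\|\le C\bar\delta$, which proves the first inequality in (2.4). The second follows from $|F(x)|\ge|x-v(x)|$. The third holds because $Q^TF$ is 1-Lipschitz.

For (2.5), write $f_i=Qx_i-Qv_i+f_i^\perp$ with $f_i^\perp=(I-QQ^T)f_i$. We have

$$\operatorname{av}_if_i^\perp x_i^T=(I-QQ^T)P^T\Sigma=0,\qquad|f_i^\perp|^2=|f_i|^2-|x_i-v_i|^2\le|\delta_i|+2|v_i|\le Cu_i.$$

Now expand $\operatorname{av}_if_if_i^T$, and use $|v_i|\le3$ and $\operatorname{av}_i|v_i|\le C\bar\delta$. □

## 3 A Level Set Inequality for MVU

Throughout this section, $X\subseteq\mathbb R^d$ is mean centered, with diameter at most $1$ and width at least $\omega$. The graph $G$ satisfies

$$(1+\eta)^{-1}D(X)\le D^G\le D(X)\qquad\text{for some }0<\eta\le1. \tag{3.1}$$

Let $f$ and $w$ be as in Lemma 1. Then $|f_i-f_j|\le|x_i-x_j|$ for all $i,j$, and $|x_i|,|f_i|\le1$, so Section 2.3 applies. As in [PG12], we compare $f$ with the feasible configuration $X/\sqrt{1+\eta}$ and find

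$$\bar\delta\le\eta,\qquad\operatorname{av}_iu_i\le3\eta. \tag{3.2}$$

Define

$$\sigma_i=\sum_jw_{ij}|f_i-f_j|^2,\qquad\beta_i=2-|f_i|^2\in[1,2].$$

Lemma 1 and the identity $\beta_i-\beta_j=|f_i-f_j|^2-2\langle f_i,f_i-f_j\rangle$ give

$$\sum_i\sigma_i=2W(f)\le2N,\qquad\sum_jw_{ij}(\beta_i-\beta_j)=\sigma_i-2|f_i|^2. \tag{3.3}$$

We study the level sets

$$A_k=\{i:\phi_i>k\},\qquad\text{where }\phi_i=\delta_i/\beta_i\le1.$$

The idea is to move each point of $A_k$ towards the origin until its error has dropped to level $k$, apply $F$ there, and scale the result back. The size of this move is

$$s_i(k)=\inf\{s\ge0:H_i(s)\le k\beta_i\},\qquad\text{where }H_i(s)=(1+s)\,\delta\Big(\frac{x_i}{1+s}\Big).$$

Note that $s_i(k)=0$ for $i\notin A_k$. We fix the constants

$$c_0=\frac1{8C_0},\qquad S=\frac1{c_0},\qquad c_1=\frac{c_0}{1+S},\qquad C_1=\frac4{c_1}.$$

**Lemma 3** *Let $k\ge C_1\sqrt\eta$. Then $s_i(k)<S$ for every $i$. If $0<s\le s_i(k)$, then*

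$$u_j\ge c_1k\qquad\text{whenever }|x_j-x_i|\le c_0s. \tag{3.4}$$

*Proof.* Let $0<s\le\min\{s_i(k),S\}$ and $p=x_i/(1+s)$. By continuity, $H_i(s)\ge k$. Hence $\delta(p)\ge k/(1+S)\ge2\bar\delta$, and so $u(p)\le2\delta(p)$.

If $|x_j-x_i|\le c_0s$, then $x_j-p=sp+(x_j-x_i)$ has norm at most $2s$. By (2.4),

$$2sC_0u_j\ge\langle v_j,x_j-p\rangle\ge\langle v(p),x_j-p\rangle\ge\frac s2\delta(p)-2C_0c_0s\,\delta(p)=\frac s4\delta(p).$$

This proves (3.4) for $s\le S$. If $s_i(k)\ge S$, the choice $s=S$ would give $u_j\ge c_1k\ge4\eta$ for all $j$, contrary to (3.2). □

The following inequality is the core of the argument.

**Theorem 1** *There is a constant $C_2$ such that, for all $k\ge C_1\sqrt\eta$,*

$$\sum_{i\in A_k}(\phi_i-k)(1+k\sigma_i)\le C_2\sum_{i\in A_k}\big(\eta\sigma_i+k\,s_i(k)\big). \tag{3.5}$$

*Proof.* Abbreviate $A=A_k$, $s_i=s_i(k)$, $\lambda_i=1+s_i$ and $H_i=H_i(s_i)$. Then $H_i=k\beta_i$ on $A$, while $s_i=0$ and $H_i\le k\beta_i$ outside $A$. We apply (2.2) to

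$$g_i=\lambda_iF(x_i/\lambda_i).$$

Since $g_i-f_i=\lambda_i(F(x_i/\lambda_i)-f_i)+s_if_i$, we have

$$|g_i-f_i|\le2s_i. \tag{3.6}$$

*The right side of (2.2).* For vectors $y,y'$ and scalars $\lambda,\lambda'$,

$$|\lambda y-\lambda'y'|^2=\lambda\lambda'|y-y'|^2+(\lambda-\lambda')(\lambda|y|^2-\lambda'|y'|^2).$$

Apply this to $x_i/\lambda_i$ and $x_j/\lambda_j$, then to their images under $F$, and subtract. As $F$ is 1-Lipschitz,

$$|x_i-x_j|^2-|g_i-g_j|^2\ge(s_i-s_j)(H_i-H_j)\ge k(s_i-s_j)(\beta_i-\beta_j).$$

The last step holds because the difference of its two sides is $s_i(k\beta_j-H_j)+s_j(k\beta_i-H_i)\ge0$.

If $w_{ij}>0$, then $|f_i-f_j|^2=d_{ij}^w\ge d^G_{ij}\ge|x_i-x_j|^2/(1+\eta)$. Therefore

$$|g_i-g_j|^2-|f_i-f_j|^2\le\eta|f_i-f_j|^2-k(s_i-s_j)(\beta_i-\beta_j).$$

If neither $i$ nor $j$ lies in $A$, the term with $\eta$ can be omitted, since the left side and the last term both vanish. Summing with the weights $w_{ij}$ and using (3.3), we obtain

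$$W(g)-W(f)\le\eta\sum_{i\in A}\sigma_i-k\sum_{i\in A}s_i(\sigma_i-2|f_i|^2). \tag{3.7}$$

*The left side of (2.2).* For $i\in A$, we have $|g_i|^2=|x_i|^2-\lambda_ik\beta_i$, so

$$|g_i|^2-|f_i|^2=\beta_i(\phi_i-k)-k\beta_is_i. \tag{3.8}$$

By (3.2), $|A|\le3\eta N/k\le3kN$. Together with (3.6) and Lemma 3, this gives

$$\frac1N\Big|\sum_ig_i\Big|^2\le\frac4N\Big(\sum_{i\in A}s_i\Big)^2\le12Sk\sum_{i\in A}s_i. \tag{3.9}$$

Subtract from (2.2) the equality for $f$, and insert (3.7)–(3.9). Since $\beta_i\geq1$ and $\beta_i+2|f_i|^2\le3$, the result is

$$\sum_{i\in A}(\phi_i-k)+k\sum_{i\in A}s_i\sigma_i\le\eta\sum_{i\in A}\sigma_i+(3+12S)k\sum_{i\in A}s_i.$$

Finally, $k\beta_i<\delta_i\le1$ on $A$, so (3.6) and (3.8) imply $\phi_i-k\le(5+4S)s_i$. This proves (3.5) with $C_2=(5+4S)(3+12S)$. □

To iterate the inequality, put $\Lambda=1+2C_2S$ and

$$T(K)=\sum_{i\in A_K}(1+K\sigma_i),\qquad h(K)=\sup\{s_i(k):K\le k\le2K,\ \phi_i\le\Lambda k\},$$

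where the supremum of the empty set is $0$.

**Corollary 1** *There is a constant $c_2>0$ such that, for all $K\ge C_1\sqrt\eta$, we have $|A_K|\le T(K)\le3N$ and*

$$T(2K)\le4\exp\Big(-\frac{c_2}{\eta K^{-2}+h(K)}\Big)\,T(K). \tag{3.10}$$

*Proof.* The bound $3N$ follows from (3.3), because $A_K$ is empty for $K\geq1$. Put $\theta=\eta K^{-2}+h(K)$ and $m(k)=\sum_{i\in A_k}(1+K\sigma_i)$, and let $K\le k\le2K$.

If $\phi_i>\Lambda k$, then $C_2ks_i(k)\le(\phi_i-k)/2$, so this term can be absorbed in the left side of (3.5). All other indices have $s_i(k)\le h(K)$. Hence

$$\sum_{i\in A_k}(\phi_i-k)(1+K\sigma_i)\le4C_2K\theta\,m(k).$$

It follows that $m(k+8C_2K\theta)\le m(k)/2$. Starting at $K$, we can take $\lfloor1/(8C_2\theta)\rfloor$ such steps without passing $2K$. Since $T(2K)\le2m(2K)$, we obtain (3.10) with $c_2=(\log2)/(8C_2)$. □

## 4 Asymptotic Result

We use the setting of [PG12] and add a parameter for the nondegeneracy of the sample.

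**Assumption 1**

1. *$\mathcal M$ is a compact $d$-dimensional Riemannian manifold isometric to a convex subset of $\mathbb R^d$. The unit of length is chosen so that $\operatorname{diam}\mathcal M=1$.*
2. *The points $y_1,\dots,y_N\in\mathcal M$ have the matrix of squared geodesic distances $D^{\mathcal M}$. Their mean centered isometric image $X=\{x_i\}$ has width at least $\omega$.*
3. *The weighted graph $G$ satisfies $(1-\epsilon)D^{\mathcal M}\le D^G\le(1+\epsilon)D^{\mathcal M}$, where $0<\epsilon\le1/3$.*

**Remark 1** Suppose that the points are drawn independently from a density bounded away from zero. The width then converges almost surely to a positive number.

By convexity, a ball of radius $r\leq1$ about a point of $\mathcal M$ has probability at least a constant times $r^d$. Apply Chernoff's bound, with a union bound over sample points and dyadic radii. With probability at least $1-N^{-2}$, every ball about a sample point contains at least a constant times $Nr^d$ points, as long as $r$ exceeds a constant times $(\log N/N)^{1/d}$. For smaller $r$, the quantity $Nr^{d+1}$ is bounded, and the ball contains its center. On this event, $X$ is therefore $(a,d+1)$-standard, with $a$ independent of $N$.

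Given a solution $D$ of (2.1), let $z_i\in\mathbb R^d$ consist of the $d$ leading principal components of a mean centered configuration realizing $D$. This is the embedding that MVU returns. We measure the error by

$$\operatorname{err}(D)=\max_{i,j}\Big|\sqrt{d_{ij}}-\operatorname{dist}_{\mathcal M}(y_i,y_j)\Big|+\min_{O\in \mathrm O(d)}\max_i|z_i-Ox_i|.$$

In particular, $\|D-D^{\mathcal M}\|_\infty\le3\operatorname{err}(D)$.

**Theorem 2 (Uniform convergence of MVU)** *Let Assumption 1 hold, and let $D$ be any solution of (2.1).*

1. *If $X$ is $(a,b)$-standard, then, with $C$ depending only on $d,\omega,a,b$,*
$$\operatorname{err}(D)\le C\sqrt{\epsilon\log(1/\epsilon)}. \tag{4.1}$$
2. *In any case, with $C$ depending only on $d,\omega$,*
$$\operatorname{err}(D)\le C\sqrt\epsilon\,\exp\big(C(\log N)^{d/(d+1)}\big). \tag{4.2}$$

*Proof.* By convexity, $D^{\mathcal M}=D(X)$. After dividing all weights $d^w_{ij}$ by $1+\epsilon$, we are in the setting of Section 3 with $\eta=2\epsilon/(1-\epsilon)\in[2\epsilon,3\epsilon]$. Let $f$ realize the rescaled solution $D/(1+\epsilon)$.

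We first reduce the problem to bounding $u$. By the definition of $v$,

$$0\le|x_i-x_j|-|f_i-f_j|\le|v_i|+|v_j|.$$

For the embedding, we use the Davis–Kahan theorem in the form [YWS15, Theorem 2]. Let $Z,Z'$ be symmetric, and let the $d$-th and $(d+1)$-st largest eigenvalues of $Z$ differ by $\gamma>0$. The theorem says that for any orthonormal basis $Q$ of the leading $d$-dimensional eigenspace of $Z$, that of $Z'$ has an orthonormal basis $U$ with $\|U-Q\|\le2^{3/2}\sqrt d\,\|Z-Z'\|/\gamma$.

Apply this to $Z=Q\Sigma Q^T$ and $Z'=\operatorname{av}_if_if_i^T$, for which $\gamma\ge\omega^2$. By (2.5), $|U^Tf_i-x_i|\le|v_i|+C\eta$. Undoing the rescaling and using (2.4), we conclude that

$$\operatorname{err}(D)\le C\big(\epsilon+\max_iu_i\big). \tag{4.3}$$

*Part 1.* Here constants may also depend on $a$ and $b$. Since $u_i\le3$, we may assume that $\eta$ is smaller than any given constant. Let

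$$K=\sqrt{(2b/c_2)\,\eta\log(1/\eta)},$$

so that $C_1\sqrt\eta\le K\le1$.

Suppose that $k\ge K$ and $s=s_i(k)>0$. By Lemma 3 and standardness, at least $aN(c_0s)^b$ indices $j$ satisfy $u_j\ge c_1K$. Then (3.2) gives $a(c_0s)^bc_1K\le3\eta$. For small $\eta$, therefore,

$$h(K)\le C\eta^{1/(2b)}\le\frac{c_2}{2b\log(1/\eta)}=\eta K^{-2}.$$

Corollary 1 now yields $|A_{2K}|\le12N\eta^b$.

Assume that $\delta_i>8K$ for some $i$. Since $|\delta_i-\delta_j|\le4|x_i-x_j|$, every $j$ with $|x_j-x_i|\le K$ belongs to $A_{2K}$. Thus $|A_{2K}|\ge aNK^b\ge aN\eta^{b/2}$, which is a contradiction for small $\eta$. Hence $\max_iu_i\le8K+2\eta$, and (4.1) follows from (4.3).

*Part 2.* Fix $0<\tau\le1$ and let $K_l=2^lC_1\sqrt{\eta/\tau}$ for $l\ge0$, so that $\eta K_l^{-2}\le\tau$. Call $l$ *bad* if $h(K_l)>\tau$. For bad $l$, the definition of $h$ and Lemma 3 provide an index $i(l)$ with

$$u_{i(l)}\le(4\Lambda+2)K_l,\qquad u_j\ge c_1K_l\ \text{ whenever }|x_j-x_{i(l)}|\le c_0\tau.$$

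Choose a constant $l_0\in\mathbb N$ with $c_12^{l_0}>4\Lambda+2$. If $l$ and $l'\ge l+l_0$ are both bad, these inequalities force $|x_{i(l)}-x_{i(l')}|>c_0\tau$. A $c_0\tau$-separated subset of $B$ has at most $(3/(c_0\tau))^d$ points. Considering the residue classes modulo $l_0$ separately, we see that at most

$$J=\big\lceil l_0(3/(c_0\tau))^d\big\rceil$$

values of $l$ are bad.

Apply (3.10) for $l=0,\dots,2J-1$. At least $J$ of these values are not bad, so

$$|A_{K_{2J}}|\le3N\Big(16\exp\Big(-\frac{c_2}{2\tau}\Big)\Big)^J.$$

Since $J\ge\tau^{-d}$ and $N\geq2$, the right side is less than $1$ for $\tau=c(\log N)^{-1/(d+1)}$ with $c$ small enough. Then $A_{K_{2J}}$ is empty, and

$$\max_iu_i\le2K_{2J}+2\eta\le C\sqrt\epsilon\,\exp\big(C(\log N)^{d/(d+1)}\big).$$

Together with (4.3), this proves (4.2). □

The bound (4.1) requires no relation between $N$ and $\epsilon$. The bound (4.2) gives uniform convergence whenever $\epsilon$ decays like a power of $N$, however unevenly the points are spread, provided the width stays bounded below.

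## 5 Additional Observations

We now show that Theorem 2 is sharp. Constants in this section depend only on $d$, and $x^{(l)}$ denotes the $l$-th coordinate of $x$.

### 5.1 Graphs That Flatten a Boundary Layer

Let $\mathcal M\subseteq\mathbb R^d$ be a box with side lengths between $1$ and $4$, and let $x_i\in\mathcal M$ be distinct points whose width is bounded below by a constant. Centering and rescaling to diameter $1$ only changes constants, so we keep these coordinates.

Let $\Phi$ be the orthogonal projection onto the half-space $\{x^{(d)}\le0\}$, and put $q_i=\Phi(x_i)$. The *flattening graph* is the complete graph with the weights

$$d^w_{ij}=\max\{|q_i-q_j|^2,\ (1-\epsilon)|x_i-x_j|^2\}. \tag{5.1}$$

It satisfies $(1-\epsilon)D^{\mathcal M}\le D^G\le D^{\mathcal M}$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^N$, with inclusion $Q$.

**Lemma 4** *Every solution $D$ of (2.1) for the flattening graph is realized by points $f_i=F(x_i)$, with $F$ 1-Lipschitz, such that the monotone map $v(x)=x-Q^TF(x)$ satisfies*

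$$\sum_i|v_i|\le C\sum_i\max\{x_i^{(d)},0\},\qquad\max_i|v_i|\le C\|D-D^{\mathcal M}\|_\infty. \tag{5.2}$$

*Proof.* Apply Lemma 2 after centering and rescaling. Then return to the original coordinates, and compose $F$ with a rigid motion that makes $Q$ the inclusion and matches the two means.

The configuration $\{q_i\}$ is feasible. By optimality and (2.7),

$$\bar\delta\le C\operatorname{av}_{i,j}\big(|x_i-x_j|^2-|q_i-q_j|^2\big)\le C\operatorname{av}_i|x_i-q_i|.$$

Equation (2.7) also gives $u_i\le C\|D-D^{\mathcal M}\|_\infty$. Both claims now follow from $|v_i|\le Cu_i$. □

### 5.2 Necessity of the Logarithm

**Theorem 3** *Let $d\ge3$. There are $c,a,\omega,\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$, there is an instance of Assumption 1 with $N\le n$ for which every solution of (2.1) satisfies*

$$\|D-D^{\mathcal M}\|_\infty\ge c\min\{1,\sqrt{\epsilon\log n}\}.$$

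*For $n=(\epsilon\log(1/\epsilon))^{-d/2}$, the configuration is $(a,d)$-standard.*

Thus the order of (4.1) is optimal for $b\ge d\geq3$. Moreover, the dependence on $N$ in (4.2) cannot be removed, since with $n=e^{1/\epsilon}$ the error does not tend to zero.

*Proof.* Put

$$m=\lfloor n^{1/d}/10\rfloor,\qquad M=\big\lfloor\min\{\tfrac13\sqrt{\log n},\ \epsilon^{-1/2}\}\big\rfloor,$$

and let $L=M^2$, $\alpha=\pi/M$ and $\gamma=\cos\alpha$. For small $\epsilon_0$, the number $m$ is large and $M\ge4$. As $M\to\infty$, the quantity $M\gamma^{2L}\sin\alpha$ tends to $\pi e^{-\pi^2}$. It is therefore bounded below by an absolute constant $c_*\in(0,1]$. Let $t=c_*M\sqrt\epsilon\le1$.

*The instance.* Take $\mathcal M=[-2,2]^{d-1}\times[-1,t]$ with the flattening graph. The sample is the union of the grid $m^{-1}\mathbb Z^d\cap([-2,2]^{d-1}\times[-1,0])$ and the *web* of points

$$x_{l,\nu}=\big(\gamma^{2l}\cos\nu\alpha,\ \gamma^{2l}\sin\nu\alpha,\ 0,\dots,0,\ lt/L\big),$$

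where $0\le l\le L$, $\nu\in\mathbb Z/2M\mathbb Z$ and $\nu\equiv l\pmod2$. Each layer $l$ has $M$ points. The web has at most $2(\log n)^{3/2}$ points in all, so $N\le n$ and the width is bounded below.

For the special value of $n$, we have $t\le C/m$ and $N\le Cm^d$. Every point of $\mathcal M$ then lies within $C/m$ of the grid, and $(a,d)$-standardness follows.

*Weights on the web.* Join $(l,\nu)$ to $(l+1,\nu\pm1)$ for $l<L$, and join $(L,\nu)$ to $(L,\nu\pm2)$. An edge between two layers has horizontal length at least $\gamma^{2L}\sin\alpha\ge c_*/M$, and it rises by $t/L=c_*\sqrt\epsilon/M$. All web edges thus have slope at most $\sqrt\epsilon$, and (5.1) gives $d^w_{ij}=|q_i-q_j|^2$ on them.

Give the edges between layers $l$ and $l+1$ the weight $\rho_{ij}=\tau^l$, where

$$\tau=\frac{\gamma^{-1}-1}{1-\gamma^3}=\frac1{\gamma+\gamma^2+\gamma^3}\ge\frac13.$$

Give the edges within layer $L$ the weight $\tau^{L-1}(\gamma^{-1}-1)/(1-\cos2\alpha)>0$.

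The projections of the two neighbors of $i$ in the previous layer sum to $2\gamma^{-1}q_i$. Those in the next layer sum to $2\gamma^3q_i$, and those within layer $L$ sum to $2\cos(2\alpha)q_i$. Consequently,

$$\sum_j\rho_{ij}(q_i-q_j)=\begin{cases}2(1-\gamma^3)q_i&\text{in layer }0,\\0&\text{in all other layers.}\end{cases}$$

Let $f$ and $v$ be as in Lemma 4, and put $r_i=f_i-q_i$. Feasibility gives $\sum\rho_{ij}|f_i-f_j|^2\le\sum\rho_{ij}|q_i-q_j|^2$, where the sums run over the web edges. In layer $0$, we have $\langle r_i,q_i\rangle=-\langle v_i,q_i\rangle$. Expanding the squares therefore yields

$$\sum\rho_{ij}|r_i-r_j|^2\le4(1-\gamma^3)\sum_{i\in\text{layer }0}\langle v_i,q_i\rangle\le4\sum_{i\in\text{layer }0}|v_i'|, \tag{5.3}$$

where $v_i'$ is the projection of $v_i$ onto $\{x^{(d)}=0\}$.

*Layer $0$ is almost fixed.* Let $i$ lie in layer $0$, with $v_i'\neq0$. At least $cm^{d-1}$ grid points $x_j$ of height zero lie within $1/4$ of $x_i+v_i'/(2|v_i'|)$. For each of them, monotonicity gives

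$$|v_j|\ge\langle v_j,x_j-x_i\rangle\ge\langle v_i,x_j-x_i\rangle\ge|v_i'|/4.$$

By (5.2), $\sum_j|v_j|\le CM^3t$. Hence $|v_i'|\le CM^3t\,m^{1-d}$.

*The web is pulled flat.* Follow a path of $L$ web edges from a point $i$ in layer $0$ to a point $j$ in layer $L$. All its weights are at least $3^{-L}$. By (5.3) and the Cauchy–Schwarz inequality,

$$\frac{|r_i-r_j|^2}{t^2}\le\frac{CM^63^L}{t\,m^{d-1}}\le\frac{C(\log n)^3n^{1/8}}{n^{-1/2}\,n^{2/3}}\le\frac14$$

if $\epsilon_0$ is small. Since $v_j^{(d)}-v_i^{(d)}=t-(r_j^{(d)}-r_i^{(d)})\ge t/2$, one of $|v_i|$ and $|v_j|$ is at least $t/4$. The second inequality in (5.2) completes the proof. □

### 5.3 Large Uniform Samples

The preceding example uses specially placed points. The exponent $1/2$ persists for ordinary random samples, and already in the plane.

**Theorem 4** *Let $d\ge2$ and $0<\epsilon\le1/3$, and let $x_1,x_2,\dots$ be independent and uniform in a unit cube. Almost surely, there are graphs on the first $N$ points with $(1-\epsilon)D^{\mathcal M}\le D^G\le D^{\mathcal M}$ such that, for all large $N$, every solution of (2.1) satisfies*

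$$\|D-D^{\mathcal M}\|_\infty\ge\frac{c\sqrt\epsilon}{\log(1/\epsilon)}.$$

*Proof.* Let $J=\lceil\log_2(1/\epsilon)\rceil$, $\ell=\kappa/J$ and $t=\ell\sqrt\epsilon$, where $\kappa\le1/6$ is a small constant. Place the cube at $\mathcal M=[0,1]^{d-1}\times[t-1,t]$ and use the flattening graphs. Almost surely, the points are distinct and their empirical measures converge weakly to the uniform measure.

By (5.2), it suffices to rule out that, for infinitely many $N$, some solution has $\max_i|v_i|\le t/4$. Suppose that this happens. The maps $v$ are 2-Lipschitz, so a subsequence converges uniformly on $\mathcal M$. The limit, again called $v$, is monotone and satisfies

$$|v|\le t/4,\qquad\int_{\mathcal M}|v|\le Ct^2.$$

Since the sample is dense, $\Psi(x)=x-v(x)$ satisfies, for all $x,x'\in\mathcal M$,

$$|\Psi(x')-\Psi(x)|^2\le\max\{|\Phi(x')-\Phi(x)|^2,\ (1-\epsilon)|x'-x|^2\}. \tag{5.4}$$

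Fix the coordinates $2,\dots,d-1$, and write the points of the resulting square $\Pi$ as $(x^{(1)},x^{(d)})$.

*The line of height zero is compressed.* Let $x'-x=(\ell,\pm t)$, where one point has height $0$ and the other has height $t$. The right side of (5.4) equals $\ell^2$. The last coordinate of $\Psi(x')-\Psi(x)$ has modulus at least $t/2$, so the first is at most $\sqrt{\ell^2-t^2/4}\le\ell(1-\epsilon/8)$. Hence $v^{(1)}(x')-v^{(1)}(x)\ge\epsilon\ell/8$.

Start at $(1/3,0)$, take $2\lfloor1/(6\ell)\rfloor\ge1/(6\ell)$ such steps, and continue horizontally to $(2/3,0)$. Using monotonicity on the horizontal piece, we get

$$v^{(1)}(2/3,0)-v^{(1)}(1/3,0)\ge\epsilon/48. \tag{5.5}$$

*Compression is bounded by the average error.* Let $\theta=1/(6J)$ and $h_j=2^{j-J-2}$. Put $p_0=(2/3,0)$. For $1\le j\le J$, choose $p_j$ in the rectangle

$$R_j=\big[\tfrac23+(2j-1)\theta,\ \tfrac23+2j\theta\big]\times[-2h_j,-h_j]\subseteq\Pi.$$

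The first coordinate of $p_j-p_{j-1}$ is at least $\theta$, and the second has modulus at most $2h_j$. By monotonicity,

$$v^{(1)}(p_{j-1})\le v^{(1)}(p_j)+\frac{2h_j}\theta\big(|v(p_{j-1})|+|v(p_j)|\big).$$

Sum over $j$, using $2h_1\le\epsilon$ and $4h_J/\theta\geq1$, to obtain

$$v^{(1)}(p_0)\le\frac{\epsilon t}\theta+\frac6\theta\sum_{j=1}^Jh_j|v(p_j)|.$$

The rectangles are disjoint and have areas $\theta h_j$. Averaging each $p_j$ over $R_j$ gives

$$v^{(1)}(2/3,0)\le\frac{\epsilon t}\theta+\frac6{\theta^2}\int_\Pi|v|.$$

By reflection, the same bound holds for $-v^{(1)}(1/3,0)$. Insert both bounds into (5.5) and integrate over the remaining coordinates. This yields

$$\epsilon/48\le C(J\epsilon t+J^2t^2)\le C(\kappa+\kappa^2)\epsilon,$$

which is false for small $\kappa$. □

## 6 Conclusion

The metric equivalence used by Paprotny and Garcke to bound the average error of MVU also controls the error at every point of a nondegenerate sample. For standard samples in dimension $d\ge3$, the worst-case uniform error has the exact order $\sqrt{\epsilon\log(1/\epsilon)}$. Without standardness, the exponent $1/2$ survives up to a factor $N^{o(1)}$, and some dependence on $N$ is necessary.

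We have not determined the exact form of that factor, nor the power of the logarithm for $d=2$ or for very large random samples. Our lower bounds use edge weights chosen freely within Assumption 1, so better rates may hold when the weights are chord lengths of a smooth embedding. Finally, the proof needs nonnegative multipliers, and it does not cover the variant of MVU with equality constraints.
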